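# SHARP DIMENSION BOUNDS FOR THE EXCEPTIONAL SET IN THE CENTRAL LIMIT THEOREM FOR NEAREST NEIGHBOR REGRESSION ESTIMATES UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence in $R^2$, where $X_0$ has a continuous d.f. $F$, and let $F_n$ be the empirical d.f. of $X_1,\dots,X_n$. The smoothed nearest neighbor estimate of $m(x)=E(Y_0|X_0=x)$, due to Yang (1981), is

$$m_n(x)=(na_n)^{-1}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big).\tag{1.1}$$

Its asymptotic normality at *almost every* $x$ was proved by Stute (1984) for independent observations and by Yoshihara (1988) for $*$-mixing and $\phi$-mixing ones, in both cases for $na_n^3\to\infty$. In the $\phi$-mixing case the existence of the limiting variance is a hypothesis. Mehra, Ramakrishnaiah and Sudhakara Rao (1991) treated strongly mixing observations, and Harel and Puri (1995) nonstationary ones.

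We ask how large the exceptional set of points $x$ can be. We assume continuous conditional mean and variance, a bounded conditional moment of order $2+\delta$, and a standard bound on the distributions of pairs. Independent data then have no exceptional point, so any such point is created by the dependence.

Suppose that the strong mixing coefficients are $O(l^{-\gamma})$. For kernel estimates, the usual summability conditions for normality at a prescribed point amount to $\gamma>2$ for bounded summands and to $\gamma>2+2/\delta$ in general. See Robinson (1983), Masry and Fan (1997), Bosq, Merlevède and Peligrad (1999) and, for arbitrary bandwidths, El Machkouri (2011). For smaller $\gamma$, Johannes and Subba Rao (2007) obtain slower pointwise error bounds. On the other hand, the integrated variance of a density estimate has its usual order as soon as $\gamma>1$ (Rio (2017), Chapter 1). To our knowledge, the dimension of the set of bad points has not been studied.

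In this paper we find its largest possible Hausdorff dimension for all bandwidths $a_n=n^{-b+o(1)}$, $0<b<1$, and all $\gamma$ except one borderline value. For bounded $Y_0$ the answer is as follows.

| bandwidth | largest possible dimension | the set is empty if |
|---|---|---|
| $b\le1/3$ | $\min(1,\,2-\gamma)$, for $\gamma<2$ | $\gamma>2$ |
| $b>1/3$ | $\min(1,\,\frac1{2b}-\gamma)$, for $\gamma<\frac1b-1$ | $\gamma>\frac1b-1$ |

Thus the behavior changes at the bandwidth $n^{-1/3}$ which appears in the theorems of Stute and Yoshihara. For smaller bandwidths the exceptional set is null even for some nonsummable mixing rates, and as $\gamma$ grows it disappears abruptly, while its dimension is still positive.

**2. Main results.** The estimate (1.1) is almost surely unchanged when $X_i$ and $x$ are replaced by $F(X_i)$ and $F(x)$. So we assume throughout that $X_0$ is uniform on $(0,1)$. Dimensions are thereby measured on the scale of $F$. They are the same on the original scale wherever $F$ has a positive continuous density.

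Put $Z_i=(X_i,Y_i)$ and $\mathcal M_s^t=\sigma(Z_i:s\le i\le t)$, and let

$$\alpha(l)=\sup\{|P(AB)-P(A)P(B)|:A\in\mathcal M_{-\infty}^0,\ B\in\mathcal M_l^\infty\}.$$

We write $|I|$ for Lebesgue measure and $c$ for finite positive constants, not necessarily the same. Given $0<\delta\le\infty$ and $\gamma>0$, our conditions are these.

(A) $E(|Y_0|^{2+\delta}|X_0)\le c$ a.s. (for $\delta=\infty$: $Y_0$ is bounded), and $m(x)$ and $v(x)=\operatorname{Var}(Y_0|X_0=x)$ are continuous on $(0,1)$.

(B) For all $l\ge1$ and all intervals $I$,
$$E\{(1+|Y_0|)(1+|Y_l|);\ X_0\in I,\ X_l\in I\}\le c|I|^2 .$$

(C) $\alpha(l)=O(l^{-\gamma})$.

Condition (B) excludes ties among the $X_i$. It follows from the more familiar condition

(B′) The densities of $(X_0,X_l)$ exist, and they and $E(Y_0^2+Y_l^2|X_0,X_l)$ are bounded uniformly in $l\ge1$.

A *kernel* is a continuously differentiable function $K$ which is zero outside $(-1,1)$ and has integral one. We fix a sequence $a_n=n^{-b+o(1)}$, $0<b<1$, and put $k_n=na_n$ and

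$$\bar m_n(x)=a_n^{-1}E\Big\{Y_0K\Big(\frac{x-X_0}{a_n}\Big)\Big\}.$$

The *exceptional set* $\mathcal E$ consists of those $x\in(0,1)$ at which

$$k_n^{1/2}\{m_n(x)-\bar m_n(x)\}\xrightarrow{D}N\Big(0,\ v(x)\int K^2(u)\,du\Big)\tag{2.1}$$

fails for at least one kernel. Finally, let

$$\kappa=\frac{1-b}{b},\qquad\gamma_*=2+\frac2\delta,\qquad\omega=1-\frac1{\gamma_*},\qquad\theta=\min(\kappa,\gamma_*),\qquad D=1-\gamma+\omega\theta .\tag{2.2}$$

**Theorem 1.** *Suppose that* (A), (B) *and* (C) *hold. If $\gamma>\theta$, then $\mathcal E$ is empty. If $\gamma\le\theta$, then*
$$\dim_H\mathcal E\le\min(1,D).$$

**Theorem 2.** *Let $\delta$, $\{a_n\}$ and $0<\gamma<\theta$ be given. There are a strictly stationary sequence satisfying* (A), (B′) *and* (C), *and a dense $G_\delta$ subset $\mathcal E_0$ of $(0,1)$, with the following properties.*

(i) *$Y_0$ is symmetric and independent of $X_0$, and the coefficients of absolute regularity satisfy $\beta(l)=O(l^{-\gamma})$.*

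(ii) *For every $x\in\mathcal E_0$, every kernel and all constants $c_n$, the sequence $k_n^{1/2}\{m_n(x)-c_n\}$ is not tight.*

(iii) *$\dim_H\mathcal E_0=\min(1,D)$. If $D>1$, then $|\mathcal E_0|=1$.*

By (ii), no other centering or limiting variance can restore (2.1) on $\mathcal E_0$. For $\gamma=\theta$ we prove only the upper bound.

If $\kappa\ge\gamma_*$, then $D=2+2/\delta-\gamma$. So the dimension falls linearly from one to zero between the exponent $1+2/\delta$ of Ibragimov's (1962) central limit theorem and the exponent $2+2/\delta$ of the pointwise theory. If $\kappa<\gamma_*$, it falls only to $1-\kappa/\gamma_*>0$ before the set becomes empty.

**Corollary.** *Under* (A), (B) *and* (C), *relation* (2.1) *holds for almost all $x$ if $\gamma>\omega\theta$, and it may fail for almost all $x$ if $\gamma<\omega\theta$. If $m$ is twice continuously differentiable, $na_n^5\to0$, and only kernels with $\int uK(u)\,du=0$ are admitted, then $\bar m_n(x)$ may be replaced by $m(x)$ here and in Theorem 1.*

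**3. Auxiliary results.** For complex random variables we write $\operatorname{Cov}(g,h)=Egh-EgEh$. Suppose that $g$ is $\mathcal M_{-\infty}^t$-measurable and $h$ is $\mathcal M_{t+l}^\infty$-measurable. Davydov's (1968) inequality states that

$$|\operatorname{Cov}(g,h)|\le c\,\alpha(l)^{1-2/s}\|g\|_s\|h\|_s\qquad(2<s\le\infty).\tag{3.1}$$

The first lemma is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982). Random signs are used in the same way in Rio's treatment of the integrated variance.

**Lemma 3.1.** *Let $g_1,\dots,g_N$ be $\mathcal M_{-\infty}^t$-measurable, let $h_1,\dots,h_N$ be $\mathcal M_{t+l}^\infty$-measurable, and let $2<s<\infty$. Then, with $c$ depending only on $s$,*

$$\sum_\nu|\operatorname{Cov}(g_\nu,h_\nu)|\le c\,\alpha(l)^{1-2/s}\Big\|\Big(\sum_\nu|g_\nu|^2\Big)^{1/2}\Big\|_s\Big\|\Big(\sum_\nu|h_\nu|^2\Big)^{1/2}\Big\|_s .$$

**Proof.** After multiplying each $g_\nu$ by a constant of modulus one, we may suppose that all the covariances are nonnegative. Their sum is the average of $\operatorname{Cov}(\sum\sigma_\nu g_\nu,\sum\sigma_\nu h_\nu)$ over all choices of signs $\sigma_\nu$. Apply (3.1), and then the inequalities of Hölder and Khintchine to this average. □

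The next lemma is the main tool. It bounds the total error made when the blocks of many different sums are treated as independent.

Let $B_1,\dots,B_J$ be nonempty sets of integers in $[1,L]$ with $\min B_{j+1}-\max B_j\ge q\ge1$. For $1\le\nu\le N$ and $1\le i\le L$, let $\xi_{\nu i}$ be a real function of $Z_i$. Put

$$e_\nu(\Gamma)=\exp\Big(\mathrm i\sum_{i\in\Gamma}\xi_{\nu i}\Big),\qquad d_\nu=\Big|Ee_\nu\Big(\bigcup_jB_j\Big)-\prod_jEe_\nu(B_j)\Big|.\tag{3.2}$$

**Lemma 3.2.** *Let $2<r<\infty$, and suppose that $\|\sum_\nu|\xi_{\nu i}|\|_r\le\Lambda$ for all $i$. Then, with $c$ depending only on $r$,*

$$d_\nu\le cJ\alpha(q),\tag{3.3}$$

$$\sum_\nu d_\nu\le cL\Lambda^2\sum_{l\ge q}\alpha(l)^{1-2/r},\tag{3.4}$$

$$\sum_\nu d_\nu\le cL\Lambda\,\alpha(q)^{1-1/r}\log(2L).\tag{3.5}$$

Inequality (3.3) is due to Volkonskii and Rozanov (1959). The telescoping used for (3.4) is familiar from Lindeberg's method (cf. Dedecker (1998)). Inequality (3.5), which is linear in $\Lambda$, is responsible for the results on small bandwidths.

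**Proof.** Split the union of the blocks into a left and a right part, whose numbers of blocks differ by at most one. Repeat this with each part until only single blocks remain. There are $J-1$ splits $\Gamma=\Gamma'\cup\Gamma''$, in at most $\log_2(2L)$ generations. Two indices from different blocks are separated by exactly one split. Since $|Ee_\nu|\le1$, induction gives

$$d_\nu\le\sum_{\text{splits}}|\operatorname{Cov}(e_\nu(\Gamma'),e_\nu(\Gamma''))|.\tag{3.6}$$

Now (3.3) follows from (3.1) with $s=\infty$.

Next, write $e_\nu(\Gamma')-1=\sum_{i\in\Gamma'}g_{\nu i}$ and $e_\nu(\Gamma'')-1=\sum_{i\in\Gamma''}h_{\nu i}$, where

$$g_{\nu i}=e_\nu(\Gamma'\cap[1,i])-e_\nu(\Gamma'\cap[1,i)),\qquad h_{\nu i}=e_\nu(\Gamma''\cap[i,L])-e_\nu(\Gamma''\cap(i,L]).$$

These variables are measurable with respect to $\mathcal M_{-\infty}^i$ and $\mathcal M_i^\infty$ respectively, and their moduli are at most $|\xi_{\nu i}|$. By Lemma 3.1 with $s=r$,

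$$\sum_\nu|\operatorname{Cov}(g_{\nu i},h_{\nu i'})|\le c\Lambda^2\alpha(i'-i)^{1-2/r}\qquad(i\in\Gamma',\ i'\in\Gamma'').$$

Each pair $(i,i')$ arises from at most one split, and $i'-i\ge q$. This proves (3.4).

Finally, the inequality $|e^{\mathrm it}-1|^2\le2|t|$ yields

$$\Big\|\Big(\sum_\nu|e_\nu(\Gamma')-1|^2\Big)^{1/2}\Big\|_{2r}^2\le2\Big\|\sum_{i\in\Gamma'}\sum_\nu|\xi_{\nu i}|\Big\|_r\le2\Lambda\,\#\Gamma,$$

and likewise for $\Gamma''$. By Lemma 3.1 with $s=2r$, the split of $\Gamma$ contributes at most $c\Lambda\,\alpha(q)^{1-1/r}\#\Gamma$ to the sum of (3.6) over $\nu$. The sets $\Gamma$ of one generation are disjoint, so (3.5) follows. □

We also need the mass transference principle on $[0,1]$.

**Lemma 3.3.** *Let $x_i\in[0,1]$, $0<\rho_i\to0$ and $0<s<1$. If almost every $x\in[0,1]$ satisfies $|x-x_i|<\rho_i^s$ for infinitely many $i$, then the set of $x\in[0,1]$ which satisfy $|x-x_i|<\rho_i$ for infinitely many $i$ has Hausdorff dimension at least $s$.*

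(See Beresnevich and Velani (2006).)

**4. Lemmas.** Conditions (A), (B) and (C) are in force in this section, with $\delta<\infty$. We put $r=2+\delta$, so that

$$\omega=\frac r{2(r-1)},\qquad\omega\gamma_*=\gamma_*-1=\frac r{r-2}.$$

Let $\mathcal F_n(x,M)$ be the class of real Borel functions $f$ with

$$|f(u,y)|\le M(1+|y|)\,1(|u-x|\le2a_n).$$

For such $f$ put

$$S_n(f)=k_n^{-1/2}\sum_{i=1}^n\{f(Z_i)-Ef(Z_0)\},\qquad s_n^2(f)=a_n^{-1}Ef^2(Z_0),$$

and let

$$\Delta_n(x,M)=\sup_{f\in\mathcal F_n(x,M)}\big|Ee^{\mathrm iS_n(f)}-e^{-s_n^2(f)/2}\big|.$$

By (A), $s_n^2(f)\le cM^2$. We call $x\in(0,1)$ *regular* if $\Delta_n(x,M)\to0$ for every $M$. We first bound the set of points which are not regular, and then prove (2.1) at regular points.

Let $L$ run through the powers of two, and put $\rho=\rho_L=5\max_{L/2<n\le L}a_n$. Uniformly for $L/2<n\le L$,

$$\rho=L^{-b+o(1)},\qquad L=\rho^{-1-\kappa+o(1)},\qquad k_n=\rho^{-\kappa+o(1)}.\tag{4.1}$$

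Fix $0<\eta<1/2$. Divide $\{1,\dots,L\}$ alternately into long blocks of length $p=\lfloor\rho^{-1+\eta}\rfloor$ and short blocks of length $q=\lfloor\rho^{-1+2\eta}\rfloor$, the last block being possibly incomplete. For $L/2<n\le L$ and $f\in\mathcal F_n(x,M)$ put

$$\xi_i=k_n^{-1/2}\{f(Z_i)-Ef(Z_0)\}1(i\le n).\tag{4.2}$$

Let $d'$ and $d''$ be the quantities (3.2) formed from these variables with the long and the short blocks respectively.

**Lemma 4.1.** *For fixed $M$ and $\eta$, as $L\to\infty$,*

$$\big|Ee^{\mathrm iS_n(f)}-e^{-s_n^2(f)/2}\big|\le d'+(2d'')^{1/2}+o(1),$$

*uniformly in $x$, in $L/2<n\le L$ and in $f\in\mathcal F_n(x,M)$.*

**Proof.** All estimates below are uniform. Let $r'=\min(r,3)$. By (A) and (B), for distinct $i,i'\le n$,

$$E\xi_i^2=\frac{s_n^2(f)+O(a_n)}n,\qquad E|\xi_i|^{r'}\le\frac{ck_n^{1-r'/2}}n,\qquad E|\xi_i\xi_{i'}|\le\frac{ca_n}n .$$

Let $B$ be a block and let $\ell=\#(B\cap[1,n])$. Telescoping gives

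$$\Big|e^{\mathrm i\sum_B\xi_i}-1-\sum_{i\in B}(e^{\mathrm i\xi_i}-1)\Big|\le\sum_{i,i'\in B,\ i<i'}|\xi_i\xi_{i'}|.$$

Since $\ell a_n\le pa_n\to0$, we obtain

$$Ee^{\mathrm i\sum_B\xi_i}=1-\frac\ell{2n}\{s_n^2(f)+o(1)\}.$$

Now $p/n\to0$, and the short blocks contain $o(n)$ indices. So the product of these expectations is $e^{-s_n^2(f)/2}+o(1)$ over the long blocks and $1+o(1)$ over the short ones. Write $S_n(f)=S'+S''$ accordingly. Then $|Ee^{\mathrm iS'}-e^{-s_n^2(f)/2}|\le d'+o(1)$, while

$$|Ee^{\mathrm iS_n(f)}-Ee^{\mathrm iS'}|^2\le E|e^{\mathrm iS''}-1|^2\le2|1-Ee^{\mathrm iS''}|\le2d''+o(1).\qquad\square$$

**Lemma 4.2.** *If $\gamma>\theta$, every point is regular. If $\gamma\le\theta$, the points which are not regular form a set of Hausdorff dimension at most $D$.*

**Proof.** Fix $M$ and $\varepsilon>0$. Let $\mathcal A_L$ be the set of $x$ such that $\Delta_n(x,M)>\varepsilon$ for some $n\in(L/2,L]$. Countably many pairs $(M,\varepsilon)$ suffice, so it is enough to prove the assertions for $\limsup_L\mathcal A_L$.

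Choose a maximal set of points $x_1,\dots,x_N$ in $\mathcal A_L$ with mutual distances at least $\rho$. Then $\mathcal A_L$ is covered by $N=N_L$ intervals of length $2\rho$, and $N$ does not depend on $\eta$. For each $\nu$ choose $n_\nu\in(L/2,L]$ and $f_\nu\in\mathcal F_{n_\nu}(x_\nu,M)$ for which the left side in Lemma 4.1 exceeds $\varepsilon$. Define $\xi_{\nu i}$ by (4.2) with $n_\nu$ and $f_\nu$. By that lemma there is $\varepsilon'>0$ such that, for large $L$,

$$d'_\nu+d''_\nu\ge\varepsilon'\qquad(1\le\nu\le N).\tag{4.3}$$

The $f_\nu$ have disjoint supports. Hence, by (A) and (4.1), Lemma 3.2 applies to both families of blocks with

$$\Lambda=\rho^{\kappa/2+o(1)}(N\rho)^{1/r}.$$

We combine (4.3) with each of its three inequalities.

(a) If $N\ge1$, then (3.3) gives $\varepsilon'\le\rho^{-\kappa-\eta+\gamma(1-2\eta)+o(1)}$. When $\gamma>\kappa$ and $\eta$ is small, this is false for large $L$. So in that case $\mathcal A_L$ is eventually empty.

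(b) If $\gamma>r/(r-2)$, then (3.4) gives

$$N\le\rho^{-1+o(1)}(N\rho)^{2/r}q^{1-\gamma(1-2/r)},\qquad\text{that is,}\qquad N\rho\le\rho^{o(1)}q^{\gamma_*-1-\gamma}.$$

As $\eta$ is arbitrary,

$$N\le\rho^{-(\gamma_*-\gamma)+o(1)}=\rho^{-(1-\gamma+\omega\gamma_*)+o(1)}.\tag{4.4}$$

If $\gamma\le r/(r-2)$, then (4.4) follows from $N\le1+1/\rho$. When $\gamma>\gamma_*$, (4.4) shows that $\mathcal A_L$ is eventually empty.

(c) For every $\gamma$, (3.5) gives

$$N\le\rho^{-1-\kappa/2+o(1)}(N\rho)^{1/r}q^{-\gamma(1-1/r)},\qquad\text{that is,}\qquad N\rho\le\rho^{-\omega\kappa+o(1)}q^{-\gamma}.$$

As $\eta$ is arbitrary,

$$N\le\rho^{-(1-\gamma+\omega\kappa)+o(1)}.\tag{4.5}$$

The first assertion follows from (a) and (b). Let $\gamma\le\theta$, so that $D\ge0$. By (4.4) and (4.5), $N_L\le\rho_L^{-D+o(1)}$. Hence $\sum_LN_L\rho_L^s<\infty$ for every $s>D$, and the $s$-dimensional Hausdorff measure of $\limsup\mathcal A_L$ is zero. □

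It remains to deal with the ranks in (1.1). Regularity provides no moment bounds for the sums, so we work with characteristic functions here as well.

Fix a regular point $x$, write $a=a_n$ and $k=k_n$, and let $n$ be so large that $[x-2a,x+2a]\subset(0,1)$. Let $f_n\in\mathcal F_n(x,M)$. Applying the definition to the multiples of $f_n$, we see that $S_n(f_n)\xrightarrow{D}N(0,s^2)$ along any subsequence on which $s_n^2(f_n)\to s^2$. In particular,

$$S_n(f_n)=O_P(1).\tag{4.6}$$

Put

$$t_i=\frac{X_i-x}a,\qquad\Phi_n(t)=\frac{F_n(x+at)-F_n(x)}a,\qquad A_n(t)=k^{1/2}\{\Phi_n(t)-t\}.\tag{4.7}$$

By (4.6), $A_n(t)=O_P(1)$ for each $t\in[-2,2]$. Since $\Phi_n$ is monotone,

$$\sup_{|t|\le2}|\Phi_n(t)-t|\to0\quad\text{in probability}.\tag{4.8}$$

**Lemma 4.3.** *Let $-2\le s<s+h\le2$, and let $W$ be a standard Brownian motion. Then*

$$V_n(s,h)=k^{-1}\sum_{i\le n:\ s<t_i\le s+h}\{A_n(t_i)-A_n(s)\}^2\xrightarrow{D}\int_0^hW^2(t)\,dt .$$

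**Proof.** Put $B(t)=A_n(s+t)-A_n(s)$, and take $W$ independent of the observations. Integration by parts shows that $\int_0^hB\,dW=S_n(f_{n,W})$, where

$$f_{n,W}(x+a(s+t),y)=\{W(h)-W(t)\}1(0<t\le h).$$

For each continuous path $W$ this function belongs to $\mathcal F_n(x,M)$ with $M$ independent of $n$. Condition first on the observations and then on $W$. By dominated convergence, for every real $z$,

$$E\exp\Big(-\frac{z^2}2\int_0^hB^2dt\Big)=Ee^{\mathrm izS_n(f_{n,W})}\to E\exp\Big(-\frac{z^2}2\int_0^h\{W(h)-W(t)\}^2dt\Big).$$

By the continuity theorem for Laplace transforms and time reversal, $\int_0^hB^2dt\xrightarrow{D}\int_0^hW^2dt$.

The function $B$ has slope $-k^{1/2}$ between its jumps, and each jump has size $k^{-1/2}$. Let $J=O_P(k)$ be the number of jumps, and let $B_1,\dots,B_J$ be the values just after them. Adding up the increments of $B^3/3$ and dividing by $k^{1/2}$, we find

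$$V_n(s,h)=\int_0^hB^2dt+\frac{B^3(h)}{3k^{1/2}}+k^{-3/2}\sum_jB_j-\frac J{3k^2}.$$

Here $B(h)=O_P(1)$ and $k^{-3/2}\sum|B_j|\le k^{-1/2}\{V_n(s,h)+J/k\}$. The assertion follows. □

**Lemma 4.4.** *Let $x$ be regular, let $K$ be a kernel, and put $f_n(u,y)=\{y-m(x)\}K((x-u)/a_n)$. Then*

$$k_n^{1/2}\{m_n(x)-\bar m_n(x)\}=S_n(f_n)+o_P(1).$$

**Proof.** Put $K_-(t)=K(-t)$ and $\tilde Y_i=Y_i-m(x)$, and let $\sum'$ denote summation over the $i\le n$ with $-2<t_i\le2$. By (4.8), with probability tending to one, $\Phi_n(-2)<-3/2$ and $\Phi_n(2)>3/2$. On this event only the indices in $\sum'$ contribute to (1.1). Since there are no ties, we also have on it

$$k^{-1}\sum_{i=1}^nK_-(\Phi_n(t_i))=k^{-1}\sum_{j=-\infty}^\infty K(j/k)=1+O(k^{-1}).$$

Moreover $\bar m_n(x)=m(x)+a^{-1}Ef_n(Z_0)$. So it suffices to prove that

$$R_n=k^{-1/2}{\sum}'\tilde Y_i\{K_-(\Phi_n(t_i))-K_-(t_i)\}=k^{-1}{\sum}'\tilde Y_iK_-'(\tau_i)A_n(t_i)$$

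tends to zero in probability. Here $\tau_i$ lies between $t_i$ and $\Phi_n(t_i)$. By (4.8), $K_-'(\tau_i)-K_-'(t_i)=o_P(1)$ uniformly over the indices in $\sum'$.

Divide $(-2,2]$ into $4/h$ cells $(s,s+h]$. Let $R_n'$ be obtained from $R_n$ by replacing $A_n(t_i)$ with $A_n(s)$ whenever $t_i\in(s,s+h]$. By (A), $E\,k^{-1}\sum'(1+\tilde Y_i^2)\le c$. Hence, by (4.6) and the continuity of $m$, we have for each cell

$$k^{-1}\sum_{s<t_i\le s+h}\tilde Y_iK_-'(\tau_i)=\int_s^{s+h}\{m(x+at)-m(x)\}K_-'(t)\,dt+o_P(1)=o_P(1).$$

As $A_n(s)=O_P(1)$, it follows that $R_n'=o_P(1)$ for fixed $h$. By Schwarz's inequality,

$$|R_n-R_n'|^2\le c\Big(k^{-1}{\sum}'\tilde Y_i^2\Big)\sum_sV_n(s,h).$$

The first factor has bounded expectation and does not involve $h$. For the second, Lemma 4.3 gives

$$\limsup_nE\min\Big(1,\sum_sV_n(s,h)\Big)\le\frac4h\cdot\frac{h^2}2=2h .$$

Letting $h\to0$, we get $R_n=o_P(1)$. □

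**5. Proofs.**

**Proof of Theorem 1.** Let $\delta<\infty$. For the functions $f_n$ of Lemma 4.4, the continuity of $m$ and $v$ gives $s_n^2(f_n)\to v(x)\int K^2$. So (2.1) holds for all kernels at every regular point, and Lemma 4.2 gives the result. If $\delta=\infty$, the hypotheses hold for every finite $\delta$, and we let $\delta\to\infty$ in (2.2). □

We now construct the sequence of Theorem 2. Rare long stretches of constant sign are a standard source of counterexamples under mixing (cf. Doukhan, Massart and Rio (1994)). Here the $X_i$ of one stretch are scattered over a group of many small intervals. This keeps the densities of pairs bounded and lets one stretch affect many points.

*Parameters.* Let $\gamma<\theta$, so that $D>0$. Choose $\theta_j\uparrow\theta$ with $\gamma<\theta_j<\theta$. Then choose $s_j\le1$ with $s_j\to\min(1,D)$ and

$$1-\theta_j/\gamma_*<s_j<1-\gamma+\omega\theta_j .\tag{5.1}$$

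This is possible because the two bounds differ by $\theta_j-\gamma$. If $D>1$, we take $\theta_1$ close enough to $\theta$ to allow $s_j=1$ for all $j$, and we make this choice.

Put $\varepsilon_j=2^{-j-4}$ for $j\ge1$. For an integer $n_j$ to be chosen, write $a=a_{n_j}$ and define

$$T_j=\lceil\varepsilon_j^{-2}a^{-1}\rceil,\qquad R_j=\lceil a^{-1+\theta_j/\gamma_*}\rceil,\qquad G_j=\Big\lfloor\frac{a^{-s_j}}{6R_j}\Big\rfloor,\qquad N_j=G_jR_j,$$

$$w_j=\varepsilon_ja^{\omega\theta_j},\qquad H_j=a^{-\theta_j/(2+2\delta)},\qquad\pi_j=6R_jaw_j,\qquad\Pi_j=G_j\pi_j,\qquad\lambda_j=\frac{n_j\pi_j}{T_j}.$$

For $\delta=\infty$ this means $H_j=1$. Keep $j$ fixed and let $n_j\to\infty$. By (5.1) and $\theta_j<\kappa$,

$$N_j\sim a^{-s_j}/6,\qquad\Pi_jT_j^\gamma=O(a^{1-\gamma+\omega\theta_j-s_j})\to0,\qquad\lambda_j=a^{-(\kappa-\theta_j)+o(1)}\to\infty .$$

So we can choose $n_1<n_2<\cdots$ such that

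$$a_{n_j}\le1/j,\qquad N_j\ge a_{n_j}^{-s_j}/7,\qquad\Pi_j\le\varepsilon_jT_j^{-\gamma},\qquad\lambda_j\ge j.\tag{5.2}$$

Since $6N_ja\le1$ and $w_jH_j^2=\varepsilon_ja^{\theta_j/\gamma_*}$, we also have

$$\Pi_j\le w_j\le w_jH_j^2\le\varepsilon_j,\qquad\frac{\varepsilon_j}2\le\frac{w_jH_j^2}{R_ja_{n_j}}\le\varepsilon_j,\qquad w_jH_j^{2+\delta}=\varepsilon_j\ \ (\delta<\infty).\tag{5.3}$$

Put $\Pi=\sum_j\Pi_j\le1/16$.

*Intervals.* Let $x_{j\nu}=(\nu-\frac12)/N_j$ for $1\le\nu\le N_j$. The open intervals with these centers and radius $3a_{n_j}$ are disjoint and lie in $(0,1)$. Divide them into $G_j$ groups of $R_j$ intervals each, and let $J_{jg}$ be the union of group $g$. Thus $\pi_j=w_j|J_{jg}|$. Put

$$\mathcal E_j=\bigcup_\nu(x_{j\nu}-a_{n_j},\,x_{j\nu}+a_{n_j}),\qquad\mathcal E_0=\limsup_j\mathcal E_j .$$

*The sequence.* Independently for all $j$, $g$ and all integers $t$, start at time $t$ a Poisson number, with mean $\pi_j/T_j$, of *episodes of type $(j,g)$*. Such an episode covers the times $t,\dots,t+T_j-1$ and carries its own independent symmetric sign. The number of episodes of all types covering a given time is Poisson with mean $\Pi$. An episode *governs* a time if it is the only episode covering it.

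If time $i$ is governed by an episode of type $(j,g)$ with sign $\sigma$, draw $X_i$ uniformly from $J_{jg}$ and put $Y_i=\sigma H_j$. If time $i$ is not governed, draw $Z_i$ from the law $Q_0$ defined below. The draws are made by means of auxiliary i.i.d. variables, one for each time. The resulting sequence is strictly stationary.

Let $\chi_j$ be the symmetric law on $\{\pm H_j\}$, and $\chi_0$ that on $\{\pm1\}$. The event that time $0$ is governed contributes to the law of $Z_0$ the measure

$$Q_1=e^{-\Pi}\sum_{j,g}w_j1_{J_{jg}}(u)\,du\otimes\chi_j ,$$

whose mass is $\Pi e^{-\Pi}$. It is dominated by the probability measure

$$Q=du\otimes\Big\{\sum_jw_j\chi_j+\Big(1-\sum_jw_j\Big)\chi_0\Big\}.$$

We put $Q_0=(Q-Q_1)/(1-\Pi e^{-\Pi})$. Then $Q_0\le2Q$, and $Z_0$ has law $Q$.

**Lemma 5.1.** *This sequence satisfies* (A), (B′), (C) *and assertion* (i) *of Theorem 2. Moreover,* (4.8) *holds at every $x\in(0,1)$.*

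**Proof.** Under $Q$, the variable $Y_0$ is symmetric and independent of $X_0$. Together with (5.3), this gives (A).

Let $\Omega_l$ be the event that some episode covers both $0$ and $l$, and put $\varepsilon(l)=\sum_{j:T_j>l}\varepsilon_j$. Then $\varepsilon(l)\to0$, and by (5.2),

$$P(\Omega_l)\le\sum_{j:T_j>l}\Pi_j\le l^{-\gamma}\varepsilon(l).$$

Delete all episodes covering both $0$ and $l$, and construct $\{Z_i^*\}$ from the remaining ones by the same rule. Then $(Z_i^*)_{i\le0}$, $(Z_i^*)_{i\ge l}$ and $\Omega_l$ are independent, and $Z_i^*=Z_i$ for all $i$ outside $\Omega_l$. Hence

$$\alpha(l)\le\beta(l)\le3P(\Omega_l)=O(l^{-\gamma}).$$

The same independence shows that the laws of $Z_0^*$ and $Z_l^*$ are at most $Q/P(\Omega_l^c)$. Therefore

$$P\{(Z_0,Z_l)\in\cdot\ ;\ \Omega_l^c\}\le\{1-\varepsilon(l)\}^{-1}\,Q\otimes Q .\tag{5.4}$$

We claim that, for Borel sets $B,B'\subset(0,1)$,

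$$E\{1+Y_0^2+Y_l^2;\ X_0\in B,\ X_l\in B',\ \Omega_l\}\le c\,\varepsilon(l)|B||B'|.\tag{5.5}$$

On $\Omega_l$, an episode which governs $0$ or $l$ must cover both. By (5.3), the case in which both times are governed contributes at most

$$\sum_{j:T_j>l}\sum_g3H_j^2\pi_j\frac{|B\cap J_{jg}||B'\cap J_{jg}|}{|J_{jg}|^2}\le\sum_{j:T_j>l}\frac{w_jH_j^2}{2R_ja_{n_j}}|B||B'|\le\varepsilon(l)|B||B'|.$$

Since $Q_0\le2Q$, the case in which exactly one time is governed contributes at most $c\sum_{j:T_j>l}w_jH_j^2|B||B'|$. The case in which neither is governed contributes at most $cP(\Omega_l)|B||B'|$. This proves (5.5).

With probability at least $7/8$ neither time is covered, and the first marginal of $Q_0$ has density at least $15/16$. So the densities of $(X_0,X_l)$ are uniformly bounded below. Now (B′) follows from (5.4) and (5.5).

These two relations also give $\operatorname{Cov}(1_I(X_0),1_I(X_l))\le c\,\varepsilon(l)|I|^2$ for intervals $I\subset(0,1)$. Hence, for $|t|\le2$ and large $n$, we have $E\Phi_n(t)=t$ and

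$$\operatorname{Var}\Phi_n(t)\le\frac c{k_n}+\frac cn\sum_{l=1}^n\varepsilon(l)\to0 .$$

As $\Phi_n$ is monotone, (4.8) follows. □

**Proof of Theorem 2.** It remains to prove (ii) and the assertions on the size of $\mathcal E_0$.

Fix $x\in\mathcal E_0$ and a kernel $K$. Let $j\to\infty$ through the indices with $x\in\mathcal E_j$. Put $n=n_j$, and omit the subscript from $T_j,R_j,H_j,w_j,\pi_j,\lambda_j$. We use the notation (4.7) and again put $K_-(t)=K(-t)$. The interval $[x-2a,x+2a]$ lies in $J_{jg}$ for some $g$.

Let $\mathcal R$ be the set of episodes of type $(j,g)$ which lie entirely in $[1,n]$, and let $\mathcal T$ be the set of times which they govern. Since $T/n\le1/\lambda\to0$, the number $\#\mathcal R$ is Poisson with mean $(n-T+1)\pi/T\sim\lambda$. For a given episode, any one of its times is covered by another episode with probability $1-e^{-\Pi}$. Thus

$$E(T\,\#\mathcal R-\#\mathcal T)\le\Pi T\lambda\le T\lambda/16 .$$

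The variable on the left is nonnegative. By Markov's inequality, with probability at least $3/4-o(1)$,

$$\#\mathcal R\le2\lambda,\qquad\#\mathcal T\ge T\lambda/2 .\tag{5.6}$$

Given the episodes, the $X_i$ with $i\in\mathcal T$ are independent and uniform on $J_{jg}$. So $\sum_{\mathcal T}K_-(t_i)$ has conditional mean $\#\mathcal T/(6R)$ and conditional variance at most $c\,\#\mathcal T/R$. The expected number of $i\in\mathcal T$ with $|t_i|\le2$ is at most $T\lambda/R$, and $T\lambda/R\ge\lambda\to\infty$. By (4.8), which holds by Lemma 5.1, we conclude that

$$\sum_{i\in\mathcal T}K_-(\Phi_n(t_i))=\frac{\#\mathcal T}{6R}+o_P\Big(\frac{T\lambda}R\Big).\tag{5.7}$$

For $e\in\mathcal R$ let $\sigma_e$ be its sign, and put

$$C_e=k^{-1/2}H\sum_{i\text{ governed by }e}K_-(\Phi_n(t_i)).$$

By (5.6), (5.7), Schwarz's inequality and (5.3), the following holds with probability at least $1/2$ for large $j$:

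$$\sum_{e\in\mathcal R}C_e^2\ge\frac{H^2}{2\lambda k}\Big(\frac{T\lambda}{13R}\Big)^2=\frac{6\,Ta}{338}\cdot\frac{wH^2}{Ra}\ge\frac3{338\,\varepsilon_j}.\tag{5.8}$$

The $X_i$ do not depend on the signs of the episodes. Hence, conditionally on all the ingredients of the construction except the signs $\sigma_e$, $e\in\mathcal R$,

$$k^{1/2}\{m_n(x)-c_n\}=C+\sum_{e\in\mathcal R}\sigma_eC_e$$

with constants $C$ and $C_e$. The fourth moment of the last sum is at most $3(\sum C_e^2)^2$. By the Paley–Zygmund inequality and symmetry, the right side has modulus at least $\frac12(\sum C_e^2)^{1/2}$ with conditional probability at least $3/32$. Together with (5.8), this gives

$$P\big(k^{1/2}|m_n(x)-c_n|\ge c\,\varepsilon_j^{-1/2}\big)\ge3/64$$

for infinitely many $j$. This proves (ii).

Each $\mathcal E_j$ is open, and $N_j\to\infty$. By Baire's theorem $\mathcal E_0$ is a dense $G_\delta$ set.

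Let $0<s<\min(1,D)$. By (5.2), $1/N_j\le a_{n_j}^s$ for all large $j$. So for each such $j$ the intervals with centers $x_{j\nu}$ and radius $a_{n_j}^s$ cover $[0,1]$. Lemma 3.3 gives $\dim_H\mathcal E_0\ge s$, and hence $\dim_H\mathcal E_0\ge\min(1,D)$. Since $\mathcal E_0\subset\mathcal E$ by (ii), Theorem 1 gives the opposite inequality.

Finally, let $D>1$. Then $N_ja_{n_j}\ge1/7$, and for every interval $I\subset(0,1)$,

$$|\mathcal E_0\cap I|\ge\limsup_j|\mathcal E_j\cap I|\ge\tfrac27|I|.$$

By Lebesgue's density theorem, $|\mathcal E_0|=1$. □

**Proof of Corollary.** If $\gamma>\omega\theta$, then $D<1$, and $\mathcal E$ is a null set by Theorem 1. If $\gamma<\omega\theta$, then $\gamma<\theta$ and $D>1$, so Theorem 2 applies. Under the additional assumptions, Taylor's formula gives $\bar m_n(x)-m(x)=O(a_n^2)=o(k_n^{-1/2})$ at every $x\in(0,1)$. □
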